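\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dfn}[1]{\emph{\bfseries #1}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Facts}{\mathit{Facts}}

\title{Common Knowledge in Interaction Structures:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Apt, Witzel and Zvesper on players who
broadcast facts along a hypergraph. It says that, in a finite state, a group of
at least two players can have common knowledge of a negation-free formula only
if some fact occurring in the formula was broadcast to the whole group. The
proof is the same whether or not players may forward facts. It rests on one
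observation: two finite states are indistinguishable for a group exactly when
they agree on the events that all its members witness. The other theorems of
their paper follow from the same observation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the model of group communication of \citet{AWZ}, to which we refer as
AWZ. Each player owns some facts and can broadcast to certain groups that
contain him. Under \dfn{telling} he may send only his own facts; under
\dfn{forwarding} he may also pass on facts he has received. Our subject is the
main theorem of AWZ, which has one version for each setting (their Theorems~3.9
and~4.3): in a finite state, common knowledge of a negation-free formula among
two or more players requires a message to all of them about a fact of that
formula.

For example, suppose that $i$ tells his fact $p$ to $j$, who then passes it on
to~$k$. We can build this situation from one in which $p$ is false and nothing
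has been sent. First make $p$ true, then add the message from $i$ to $j$, and
then add the message from $j$ to $k$. Player $k$ does not notice the first two
steps and player $i$ does not notice the third. So $p$ is not common knowledge
between $i$ and~$k$.

This is already the general argument. A state may contain many such chains of
events, which may overlap and order their messages in incompatible ways. The
original proof for forwarding dismantles the state by a repeated three-way case
analysis, and has to determine which messages can be removed next. We instead
build the state up, one chain after another. An initial segment of a chain is
again a chain, so every intermediate set is automatically a state.

In Section~\ref{sec:defs} we recall the model, and in Section~\ref{sec:ck} we
prove the main theorem. No result of AWZ or of any other paper is used.
Sections~\ref{sec:telling} and~\ref{sec:forwarding}, which the main theorem
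does not need, derive the remaining theorems of AWZ. In
Section~\ref{sec:conclusions} we compare our argument with earlier ones, and in
Section~\ref{sec:extensions} we consider infinite states.

\section{Preliminaries}
\label{sec:defs}

Fix a set $N$ of players and pairwise disjoint sets $\At_i$, $i\in N$, of
\dfn{facts}, with union $\At$. Player $i$ is the \dfn{owner} of the facts in
$\At_i$. A \dfn{group} is a non-empty set of players, and a \dfn{hypergraph}
$H$ is a set of groups. A \dfn{message} is a triple $(i,A,p)$ with
$i\in A\subseteq N$ and $p\in\At$; its sender is~$i$. Under forwarding all
messages are allowed, and under telling only those with $p\in\At_i$. Either
setting may be fixed in this section and the next.

We call facts and messages \dfn{events}. A fact is \dfn{witnessed} by its owner
alone, and a message $(i,A,p)$ by the members of $A$. Both $p$ and $(i,A,p)$
are events \dfn{about}~$p$. A \dfn{chain} is a sequence of events
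\[
  p,\ (j_1,B_1,p),\ \ldots,\ (j_k,B_k,p) \qquad (k\geq 0)
\]
in which the senders are distinct and each sender witnesses the event just
before his message. Clearly a non-empty initial segment of a chain is a chain.
A \dfn{state} is a union of finitely many chains, each viewed as a set. It is
\dfn{$H$-compliant} if $A\in H$ for each of its messages $(i,A,p)$.

These are the states of AWZ in different notation. There a state is a pair
$(V,M)$, consisting of the true facts and the messages sent, in which every
message has an \emph{explanation}. An explanation is precisely the list of
messages of a chain contained in $V\cup M$ that ends in the given message, so
we simply write $V\cup M$ for $(V,M)$. Under telling a chain has at most one
message, and the condition says only that every fact sent is true. As in AWZ
(Section~4), states are finite.

For a state $S$ and a group $G$ put
\[
  S_G:=\{e\in S\mid \text{every member of $G$ witnesses $e$}\},
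\]
and write $S_i$ for $S_{\{i\}}$. Define $S\sim_i T$ by $S_i=T_i$, and let
$\sim_G$ be the transitive closure of $\bigcup_{i\in G}\sim_i$. It is an
equivalence relation.

The \dfn{positive language} $\mathcal L^+$ is given by
\[
  \varphi::= p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid C_G\varphi ,
\]
and $K_i$ stands for $C_{\{i\}}$. In an $H$-compliant state $S$ the connectives
have their usual meaning, and
\begin{align*}
  S\vDash_H p &\quad\text{iff}\quad p\in S,\\
  S\vDash_H C_G\varphi &\quad\text{iff}\quad
     T\vDash_H\varphi\text{ for all $H$-compliant $T$ with }S\sim_G T.
\end{align*}
We omit the subscript $H$ when $H$ contains all groups, which is how AWZ model
an unknown hypergraph. Finally, $\Facts(\varphi)$ is the set of facts occurring
in $\varphi$, and $\Facts(X)$ is the set of facts that the events in a set $X$
are about. Each chain begins with its fact, so $\Facts(S)\subseteq S$ for every
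state~$S$.

\section{Common knowledge}
\label{sec:ck}

We first show that a group behaves like a single observer who sees just the
events that all its members witness.

\begin{lemma}
\label{lem:key}
For any group $G$ and $H$-compliant states $S$ and $T$,
\[
  S\sim_G T\quad\text{iff}\quad S_G=T_G .
\]
\end{lemma}

\begin{proof}
($\Rightarrow$) For $i\in G$ we have $S_G=(S_i)_G$, so a $\sim_i$-step does not
change $S_G$.

($\Leftarrow$) List the chains that make up $T$ one after another, and add
their events to $S$ one at a time in this order, skipping those already
present. At each stage we have the union of $S$, some chains of $T$, and an
initial segment of a further one. This is an $H$-compliant state. An added
event lies in $T$ but not in $S$, hence not in $S_G=T_G$. So some $i\in G$ does
not witness it, and adding it is a $\sim_i$-step. Thus $S\sim_G S\cup T$, and
by symmetry $T\sim_G S\cup T$.
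\end{proof}

The main theorem is now immediate.

\begin{theorem}[AWZ, Theorems 3.9 and 4.3]
\label{thm:main}
Under telling or forwarding, let $S$ be an $H$-compliant state, $|G|\geq2$ and
$\varphi\in\mathcal L^+$. If $S\vDash_H C_G\varphi$, then $S$ contains a
message $(i,A,p)$ with $G\subseteq A$ and $p\in\Facts(\varphi)$.
\end{theorem}

\begin{proof}
Suppose there is no such message. Obtain $T$ from $S$ by deleting all events
about facts in $\Facts(\varphi)$. Each chain is either kept or deleted in full,
so $T$ is an $H$-compliant state. No deleted event is witnessed by all of $G$:
for messages this is our supposition, and a fact has only one witness. So
$T_G=S_G$, and Lemma~\ref{lem:key} gives $T\vDash_H\varphi$.

But every fact of $\varphi$ is false in $T$. Falsity in $T$ is preserved by
$\wedge$ and $\vee$, and by each $C_{G'}$ because $T\sim_{G'}T$. So
$T\nvDash_H\varphi$, a contradiction.
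\end{proof}

\section{Telling}
\label{sec:telling}

In this section we assume telling. Then $X\cup\Facts(X)$ is the least state
containing a given finite set $X$ of events. For an $H$-compliant state $S$ put
\[
  S[G]:=S_G\cup\Facts(S_G).
\]
From $S_G\subseteq S[G]\subseteq S$ we see that $S[G]$ is $H$-compliant and
$(S[G])_G=S_G$. By Lemma~\ref{lem:key} it follows that $S[G]\sim_G S$, and that
every $H$-compliant $T\sim_G S$ contains $S_G$ and hence $S[G]$. So $S[G]$ is
the least state in the $\sim_G$-class of $S$. Common knowledge can be tested in
this one state.

\begin{lemma}
\label{lem:least}
Under telling, for any $\varphi\in\mathcal L^+$, group $G$ and $H$-compliant
states $S$ and $T$:
\begin{enumerate}
\item[(i)] if $S\subseteq T$ and $S\vDash_H\varphi$, then $T\vDash_H\varphi$;
\item[(ii)] $S\vDash_H C_G\varphi$ iff $S[G]\vDash_H\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
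Since $S[G]$ is least in its class, (i) for a formula implies (ii) for that
formula. We prove (i) by structural induction; facts, $\wedge$ and $\vee$ are
clear. If $S\subseteq T$, then $S[G]\subseteq T[G]$, so (i) and (ii) for $\psi$
give (i) for $C_G\psi$.
\end{proof}

\begin{theorem}[AWZ, Theorems 3.3, 3.5 and 3.8]
\label{thm:telling}
Under telling, for any $\varphi,\psi\in\mathcal L^+$, group $G$ and
$H$-compliant state $S$:
\begin{enumerate}
\item[(i)] $S\vDash_H\varphi$ iff $S\vDash\varphi$;
\item[(ii)] $S\vDash_H C_G(\varphi\vee\psi)$ iff
            $S\vDash_H C_G\varphi\vee C_G\psi$;
\item[(iii)] if $G=\{i_1,\ldots,i_k\}$, repetitions allowed, then
   $S\vDash_H C_G\varphi$ iff $S\vDash_H K_{i_1}\cdots K_{i_k}\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:least}(ii) throughout. Claim (i) follows by structural
induction, because $S[G]$ does not depend on $H$. In (ii) both sides say that
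$S[G]\vDash_H\varphi\vee\psi$.

For (iii) it suffices to show that $S[G][G']=S[G\cup G']$ for all groups $G$
and $G'$. By the minimality of these states, this follows from
\[
  S_{G\cup G'}\subseteq (S[G])_{G'}\subseteq S[G\cup G'] .
\]
The first inclusion is clear. For the second take $e\in(S[G])_{G'}$. If
$e\in S_G$, then $e\in S_{G\cup G'}$. Otherwise $e$ is the fact sent in some
message $m\in S_G$. Its only witness is its owner, who is the sender of $m$. So
$m\in S_{G\cup G'}$ and $e\in S[G\cup G']$.
\end{proof}

\section{Forwarding}
\label{sec:forwarding}

Under forwarding a $\sim_G$-class need not have a least state, but there is
still a least set of true facts. Let $\mathcal L_{\wedge,\vee}$ consist of the
positive formulas without knowledge operators.

\begin{theorem}
\label{thm:prop}
Under forwarding, for any $\psi\in\mathcal L_{\wedge,\vee}$, group $G$ and
$H$-compliant state $S$, we have $S\vDash_H C_G\psi$ iff $\psi$ holds when the
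true facts are exactly those in $\Facts(S_G)$.
\end{theorem}

\begin{proof}
Let $F:=\Facts(S_G)$. By Lemma~\ref{lem:key} every $H$-compliant state in the
$\sim_G$-class of $S$ contains $S_G$, and hence $F$. Deleting from $S$ all
events about facts outside $F$ leaves $S_G$ intact, so it yields a state in
this class whose true facts are exactly $F$. The claim follows, since $\psi$ is
monotone in the set of true facts.
\end{proof}

\begin{corollary}[AWZ, Theorems 4.11 and 4.12]
Under forwarding, for any group $G$ and $H$-compliant state $S$:
\begin{enumerate}
\item[(i)] if $\varphi\in\mathcal L^+$ has no nested knowledge operators, then
   $S\vDash_H\varphi$ iff $S\vDash\varphi$;
\item[(ii)] if $\varphi,\psi\in\mathcal L_{\wedge,\vee}$, then
   $S\vDash_H C_G(\varphi\vee\psi)$ iff $S\vDash_H C_G\varphi\vee C_G\psi$.
\end{enumerate}
\end{corollary}

\begin{proof}
The criterion in Theorem~\ref{thm:prop} does not mention $H$, and it evaluates
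the formula under a single valuation.
\end{proof}

The argument of Section~\ref{sec:telling} cannot be carried over to nested
operators, because Lemma~\ref{lem:least}(i) fails under forwarding. The next
example shows this, and so refutes Lemma~4.9 in the arXiv version of AWZ. Their
theorems do not depend on that lemma.

\begin{example}
Let $H=\{\{l,k\},\{k,j\},\{j,i\},\{i,l\}\}$ and $p\in\At_l$. Consider the two
chains
\begin{align*}
  S&=\{p,\ (l,\{l,k\},p),\ (k,\{k,j\},p),\ (j,\{j,i\},p)\},\\
  U&=\{p,\ (l,\{l,i\},p),\ (i,\{i,j\},p),\ (j,\{j,i\},p)\}.
\end{align*}
In any $H$-compliant state $S'\sim_i S$, a chain ending in $(j,\{j,i\},p)$ has
its first message sent by $l$. Player $i$ has seen no message from $l$, so this
one goes to $\{l,k\}$. By Theorem~\ref{thm:prop}, $S'\vDash_H K_kp$. Hence
$S\vDash_H K_iK_kp$. However, $S\cup U\sim_i U$ and $U_k=\emptyset$, so
$S\cup U\nvDash_H K_iK_kp$.
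\end{example}

\section{Conclusions and related work}
\label{sec:conclusions}

We have obtained all the theorems of AWZ from one description of the relation
$\sim_G$. The model and the statements labelled with their name are theirs. So
are the easy direction of Lemma~\ref{lem:key} (see their Lemma~3.7), the device
of deleting everything about a fact, the last paragraph of the proof of
Theorem~\ref{thm:main} (their Lemma~4.2), and Lemma~\ref{lem:least}(i) (their
Lemma~3.2). What we add is the converse direction of Lemma~\ref{lem:key}, with
its proof by concatenating chains.

The only earlier proofs of Theorem~\ref{thm:main} known to us are the two in
AWZ. For telling they establish monotonicity, then distributivity over
disjunction, and then reduce to a lemma on single facts. For forwarding they
use a relation $\leadsto$ on messages, where $(j,B,p)\leadsto(i,A,p)$ if
$i\in B$ and $p\notin\At_i$. In the main one of three cases they choose a
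message that is maximal among those seen by some member of $G$, remove it
together with all its successors, and start again.

That choice needs more care than it receives, since $\leadsto$ can have cycles.
For $p\in\At_i$ we have
\[
  (i,\{i,j\},p)\leadsto(j,\{j,k\},p)\leadsto(k,\{j,k\},p)\leadsto(j,\{j,k\},p).
\]
These three messages form a state together with $p$, and for $G=\{i,k\}$ there
is no maximal message to choose. The difficulty does not arise in our proof,
which needs no order on the messages of a state and accepts the chains in any
order.

Connecting two situations by steps that each escape some player is the
classical method behind the Coordinated Attack Problem; see \citet{HM90}, and
\citet{CM86} for related results on how knowledge is gained. \citet{FHMV99}
discuss the link between common knowledge and simultaneous events. The closest
precedent we know for Lemma~\ref{lem:key} is in the work of
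\citet[Theorem~7 and Example~8]{AW17} on gossip. By treating one call at a
time, they show that all call sequences are equivalent for a group of three or
more agents, and that the sequences without a call between $a$ and $b$ form one
class for $\{a,b\}$. In their model a linear order of the calls is given,
whereas here one has to be supplied.

\citet[Theorem~8]{SA11} characterize common knowledge that an email was sent in
terms of the emails shared by the group, a notion analogous to our $S_G$. Their
model has nested forwards and blind copies, and we make no claim about it.

\section{Extensions}
\label{sec:extensions}

We end with three remarks on the scope of the argument.

\begin{itemize}
\item Lemma~\ref{lem:key} uses only that the states are the finite unions of
sequences from a family closed under non-empty initial segments. Over a finite
set of events such set systems are known as antimatroids \citep{KLS91}. The
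lemma therefore holds for any protocol of this form, whatever the witnesses of
each event are.

\item Suppose we admit infinite unions of chains as states. Then
Lemma~\ref{lem:key} and Theorem~\ref{thm:main} still hold if $G$ is finite and
chains have bounded length. The length is always bounded under telling, and it
is bounded under forwarding if $N$ is finite. In the proof of the lemma we then
add events in rounds $d=1,2,\ldots$, up to the bound. In round $d$, for each
$i\in G$ in turn, add at once all events that $i$ does not witness and that
occupy position $d$ in a chain contained in $T$. This is a $\sim_i$-step. After
the round all events in position $d$ are present, because those witnessed by
all of $G$ lie in $T_G\subseteq S$. So each event is added after its
predecessors in some chain, every intermediate set is a state, and we reach
$S\cup T$ in finitely many steps.

\item Some finiteness assumption is necessary. Let $G=N$ be infinite, let $H$
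contain all groups, and let the owner of $p$ tell $p$ to every finite group
containing him. A path from this infinite state involves only finitely many
players. They all witness one of these messages, which therefore survives along
the path. So $C_Gp$ holds, although no message reaches all of $G$.
\end{itemize}

\end{document}
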